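\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\HK}{\mathcal{H}_K}
\newcommand{\M}{\mathcal{M}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\Dl}{D_{f,\nu}^{\lambda}}
\newcommand{\dd}{\mathop{}\!\mathrm{d}}
\DeclareMathOperator{\id}{id}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\Div}{div}

\begin{document}

\title{A Derivative-Free Proof of Wasserstein Semiconvexity\\
for MMD-Regularized $f$-Divergences}
\author{Claude}
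\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Stein, Neumayer, Rux and Steidl proved that the infimal convolution of an
$f$-divergence with a squared maximum mean discrepancy (MMD) is semiconvex
along generalized Wasserstein geodesics, and deduced that its gradient flow
exists and is unique. We derive this semiconvexity directly from the definition
of the functional. The proof combines the triangle inequality with midpoint
convexity, and involves no minimizer, dual problem or gradient. It needs fewer
assumptions and gives a smaller constant, which does not depend on the
dimension. Afterwards, we use second differences to recover the dual formulation
and the subdifferential, and obtain the flow from the Picard--Lindel\"of
theorem.
\end{abstract}

%--------------------------------------------------------------------------
\section{Introduction}
%--------------------------------------------------------------------------
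An $f$-divergence $D_{f,\nu}$ to a target measure $\nu$ can be infinite at every
empirical measure, which is an obstacle for particle methods. Its regularization
\[
  \Dl(\mu)=\inf_{\sigma\ge 0}
  \Bigl\{D_{f,\nu}(\sigma)+\frac{1}{2\lambda}d_K(\mu,\sigma)^2\Bigr\},
  \qquad \lambda>0,
\]
by the MMD $d_K$ of a kernel $K$ is always finite. Let $\nu$ be a probability
measure on $\R^d$ and $K(x,y)=\phi(|x-y|^2)$ with $\phi\in\C^2([0,\infty))$. The
main theorem of Stein, Neumayer, Rux and Steidl \cite[Thm.~19]{SNRS} says that
$\Dl$ is $(-M)$-convex along generalized geodesics for
$M=\frac{8}{\lambda}\sqrt{(d+2)\phi(0)\phi''(0)}$. From it, they obtain
existence and uniqueness of the Wasserstein gradient flow \cite[Cor.~21]{SNRS}.

In this paper, we prove the theorem with
\[
  M=\frac{4}{\lambda}\sqrt{3\,\phi(0)\phi''(0)}
\]
from two observations. First, $2\lambda\Dl$ is a squared distance to a set, so
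that $\Dl$ is $d_K$-Lipschitz on probability measures. Second, along a
displacement interpolation, the measure at time $t$ has MMD $O(s^2)$ from the
average of the measures at times $t\pm s$. Since $\Dl$ is convex under
averaging, this yields midpoint semiconvexity, and hence the theorem. The
argument is the same for finite and infinite recession constants.

\subsection{Related work}
The closest work is \cite{SNRS}, and we take from it the idea of comparing a
displacement interpolation with a mixture. There, the comparison goes through
the gradient of a Moreau envelope on the reproducing kernel Hilbert space
(RKHS). This has three prerequisites: lower semicontinuity of the embedded
divergence, proved by weak* compactness \cite[Lem.~6, 7]{SNRS}; a bound on the
dual solution, proved by duality for integral functionals
\cite[Lem.~8, Cor.~10]{SNRS}; and estimates for derivatives of the feature map,
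proved with complete monotonicity of $\phi$ \cite[Lem.~3]{SNRS}. Our proof needs
none of them.

Earlier, Arbel et al.\ \cite[Prop.~5]{AKSG} treated the squared MMD by
differentiating twice along geodesics, and Glaser et al.\ \cite{GAG} treated the
regularized Kullback--Leibler divergence through its dual problem. For the
$\chi^2$-divergence, Chen et al.\ \cite{Chen} work with a closed form. Chizat
and Bach \cite[Prop.~2.5]{CB} construct flows for smooth functions of a Hilbert
space valued mean by the theory in \cite{AGS}; differentiability of the function
and of the feature map are hypotheses there. Chu et al.\ \cite{CMF} already
observed that infimal convolution with a squared Gaussian MMD smooths a general
convex loss.

Our tools are classical. The doubling step in Lemma~\ref{lem:kernel} is the
usual inequality for moduli of smoothness \cite[Ch.~2]{DL}, and writing an
envelope as a squared distance in one more dimension is folklore.
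Lemma~\ref{lem:C11} comes from \cite{LL,HP}. Solving mean-field equations along
characteristics is the method of Dobrushin \cite{Dob}, and was used for the MMD
flow in \cite[Prop.~1]{AKSG}.

\subsection{Outline of the paper}
Sections~\ref{sec:kernel} and~\ref{sec:div} contain one lemma each. These two
lemmas give the main result, Theorem~\ref{thm:main}, in
Subsection~\ref{sec:convex}. Nothing after that point enters its proof.
Subsections~\ref{sec:grad} and~\ref{sec:flow} treat the gradient and the flow,
and Section~\ref{sec:concl} lists limitations. For completeness,
Appendix~\ref{app:lsc} returns to the lower semicontinuity that we bypass.

%--------------------------------------------------------------------------
\section{Second Differences in Reproducing Kernel Hilbert Spaces}
\label{sec:kernel}
%--------------------------------------------------------------------------
We write $|\cdot|$ for the Euclidean norm, $\M(\R^d)$ for the finite signed
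Borel measures, and $\M_+(\R^d)$ for the non-negative ones. The following is our
only requirement on the kernel.

\begin{assumption}\label{ass}
The kernel $K(x,y)=\phi(|x-y|^2)$ is positive definite on $\R^d$, i.e., its Gram
matrices are positive semidefinite, and $\phi\in\C^2([0,\infty))$.
\end{assumption}

Let $\HK$ be the RKHS of $K$, with norm $\|\cdot\|$, and let
$K_x\coloneqq K(x,\cdot)$. Thus $p(x)=\langle p,K_x\rangle$ for $p\in\HK$, and
$\langle K_x,K_y\rangle=K(x,y)$. The feature map $x\mapsto K_x$ is continuous
with $\|K_x\|^2=\phi(0)$. Hence, for $\mu,\eta\in\M(\R^d)$, the \emph{mean
embedding} (a Bochner integral) and the \emph{MMD}
\[
  m_\mu\coloneqq\int K_x\dd\mu(x)\in\HK,
  \qquad d_K(\mu,\eta)\coloneqq\|m_\mu-m_\eta\|
\]
are well-defined, and $\langle p,m_\mu\rangle=\int p\dd\mu$.

\begin{lemma}\label{lem:kernel}
Let $L_1\coloneqq\sqrt{-2\phi'(0)}$ and $L_2\coloneqq\sqrt{12\phi''(0)}$. For
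all $x,v\in\R^d$, we have
\[
  \|K_{x+v}-K_x\|\le L_1|v|,
  \qquad
  \|K_{x+v}-2K_x+K_{x-v}\|\le L_2|v|^2 .
\]
\end{lemma}

\begin{proof}
Expanding the squares shows that the two left-hand sides are functions
$\omega_1,\omega_2$ of $r=|v|$ alone. By Taylor's formula, as $r\to0$,
\begin{align*}
  \omega_1(r)^2&=2\phi(0)-2\phi(r^2)=-2\phi'(0)\,r^2+o(r^2),\\
  \omega_2(r)^2&=6\phi(0)-8\phi(r^2)+2\phi(4r^2)=12\phi''(0)\,r^4+o(r^4).
\end{align*}
In particular, $L_1$ and $L_2$ are real. A first difference with step $2v$ is a
sum of two with step $v$. The second difference at $x$ with step $2v$ is the sum
of the four with step $v$ centered at $x-v$, $x$, $x$ and $x+v$. Therefore,
$\omega_j(2r)\le2^j\omega_j(r)$ for $j=1,2$, and
$\omega_j(r)\le 2^{jn}\omega_j(2^{-n}r)\to L_jr^j$ as $n\to\infty$.
\end{proof}

%--------------------------------------------------------------------------
\section{Regularized \texorpdfstring{$f$}{f}-Divergences as Squared Distances}
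\label{sec:div}
%--------------------------------------------------------------------------
Fix $\lambda>0$, $\nu\in\M_+(\R^d)$ and an \emph{entropy function} $f$, that is,
a convex, lower semicontinuous $f\colon\R\to[0,\infty]$ which vanishes at $1$
and is infinite on $(-\infty,0)$. Let
$f'_\infty\coloneqq\lim_{t\to\infty}f(t)/t\in[0,\infty]$ be its \emph{recession
constant}. For $\sigma\in\M_+(\R^d)$ with Lebesgue decomposition
$\sigma=\rho\nu+\sigma^s$, set
\[
  D_{f,\nu}(\sigma)\coloneqq\int f\circ\rho\dd\nu+f'_\infty\,\sigma^s(\R^d),
\]
where $\infty\cdot0=0$. As the decomposition is linear in $\sigma$, we have
\begin{equation}\label{eq:three}
  D_{f,\nu}\text{ is convex},\qquad D_{f,\nu}\ge0,\qquad D_{f,\nu}(\nu)=0 .
\end{equation}
By definition, the \emph{MMD-regularized $f$-divergence} is
$\Dl(\mu)=E(m_\mu)$, where
\begin{equation}\label{eq:E}
  E(h)\coloneqq\inf_{\sigma\in\M_+(\R^d)}
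  \Bigl\{D_{f,\nu}(\sigma)+\frac1{2\lambda}\|h-m_\sigma\|^2\Bigr\},
  \qquad h\in\HK .
\end{equation}
It will not matter whether this infimum is attained.

\begin{lemma}\label{lem:E}
The function $E$ is finite and convex. For every $r\ge0$, it is
$\frac r\lambda$-Lipschitz on the ball
$B_r\coloneqq\{h\in\HK:\|h-m_\nu\|\le r\}$.
\end{lemma}

\begin{proof}
The objective in \eqref{eq:E} is jointly convex in $(h,\sigma)$, so its infimum
over $\sigma$ is convex. Next, $\ell(h)\coloneqq\sqrt{2\lambda E(h)}$ is the
distance in $\HK\times\R$ from $(h,0)$ to the set
\[
  \Bigl\{\Bigl(m_\sigma,\sqrt{2\lambda D_{f,\nu}(\sigma)}\Bigr):
  D_{f,\nu}(\sigma)<\infty\Bigr\},
\]
which contains $(m_\nu,0)$. Thus, $\ell$ is $1$-Lipschitz and $\ell\le r$ on
$B_r$. For $g,h\in B_r$, we get
\[
  |E(g)-E(h)|=\frac{\ell(g)+\ell(h)}{2\lambda}\,|\ell(g)-\ell(h)|
  \le\frac r\lambda\|g-h\|. \qedhere
\]
\end{proof}

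From now on, let $R\coloneqq\sqrt{\phi(0)}+\|m_\nu\|$. Then $m_\mu\in B_R$ for
every probability measure $\mu$.

%--------------------------------------------------------------------------
\section{Semiconvexity and Wasserstein Gradient Flows}
%--------------------------------------------------------------------------
Let $\PP_2(\R^d)$ be the set of probability measures with finite second moment,
and let $\Gamma(\mu,\eta)$ be the set of couplings of $\mu,\eta\in\PP_2(\R^d)$.
Each $\pi\in\Gamma(\mu,\eta)$ has a cost and an interpolating curve,
\begin{equation}\label{eq:curve}
  C_2(\pi)^2\coloneqq\int|x-y|^2\dd\pi(x,y),
  \qquad
  \gamma_t\coloneqq\bigl((x,y)\mapsto x+t(y-x)\bigr)_\#\pi,\quad t\in[0,1].
\end{equation}
The Wasserstein distance $W_2(\mu,\eta)$ is the minimum of $C_2$ over
$\Gamma(\mu,\eta)$.

\subsection{Convexity along Generalized Geodesics}\label{sec:convex}
The curve \eqref{eq:curve} is a \emph{generalized geodesic} with base
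$\beta\in\PP_2(\R^d)$ if $\pi$ is the $(2,3)$-marginal of a measure on
$(\R^d)^3$ whose $(1,2)$- and $(1,3)$-marginals are optimal in
$\Gamma(\beta,\mu)$ and $\Gamma(\beta,\eta)$. One calls
$\F\colon\PP_2(\R^d)\to\R$ \emph{$(-M)$-convex along generalized geodesics} if,
for all $\beta,\mu,\eta$, one such curve satisfies
\begin{equation}\label{eq:convex}
  \F(\gamma_t)\le(1-t)\F(\mu)+t\F(\eta)+\frac M2\,t(1-t)\,C_2(\pi)^2,
  \qquad t\in[0,1].
\end{equation}
We can now prove the main result.

\begin{theorem}\label{thm:main}
Under Assumption~\ref{ass}, the functional $\F=\Dl$ satisfies \eqref{eq:convex}
with $M\coloneqq RL_2/\lambda$ for all $\mu,\eta\in\PP_2(\R^d)$ and every
$\pi\in\Gamma(\mu,\eta)$. In particular, it is $(-M)$-convex along generalized
geodesics. If $\nu$ is a probability measure, then
\[
  M\le\frac4\lambda\sqrt{3\,\phi(0)\phi''(0)}
  \le\frac8\lambda\sqrt{(d+2)\,\phi(0)\phi''(0)} .
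\]
\end{theorem}

\begin{proof}
The curve $h_t\coloneqq m_{\gamma_t}=\int K_{x+t(y-x)}\dd\pi(x,y)$ lies in $B_R$
and is continuous by dominated convergence. For $t\pm s\in[0,1]$, let
$\bar h\coloneqq\frac12(h_{t-s}+h_{t+s})\in B_R$. Integrating the second estimate
of Lemma~\ref{lem:kernel} with $v=s(y-x)$ gives
$\|h_t-\bar h\|\le\frac12L_2s^2C_2(\pi)^2$. By Lemma~\ref{lem:E},
\[
  E(h_t)\le E(\bar h)+\frac R\lambda\|h_t-\bar h\|
  \le\frac{E(h_{t-s})+E(h_{t+s})}2+\frac M2\,s^2\,C_2(\pi)^2 .
\]
This says that the continuous function
$t\mapsto E(h_t)-\frac M2t(1-t)C_2(\pi)^2$ is midpoint convex. Hence it is
convex and lies below its chord over $[0,1]$, which is \eqref{eq:convex}. For a
probability measure $\nu$, we have $R\le2\sqrt{\phi(0)}$, which gives the last
claim.
\end{proof}

\begin{remark}[Targets of arbitrary mass]
The constant in \cite[Thm.~19]{SNRS} also refers to normalized targets, since
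its proof uses $\|m_\nu\|^2\le\phi(0)$. For general $\nu$, a dependence on the
target cannot be avoided. Indeed, if $f=\infty$ outside $\{1\}$ and
$\nu=a\delta_0$ with $a>0$, then
$\Dl(\delta_x)=\mathrm{const}-\frac a\lambda\phi(|x|^2)$. Unless $\phi$ is
constant, this bounded function of $x$ is not convex, so the best $M$ grows
linearly in $a$.
\end{remark}

\subsection{Gradient and Dual Formulation}\label{sec:grad}
To write down the flow, we need derivatives of $E$ and of the functions in
$\HK$. Both are supplied by one known lemma \cite{LL,HP}, whose proof we
include.

\begin{lemma}\label{lem:C11}
Let $u$ be a continuous real function on a Hilbert space such that
$|u(x+v)-2u(x)+u(x-v)|\le C\|v\|^2$ for all $x,v$. Then $u$ is Fr\'echet
differentiable, $\nabla u$ is $C$-Lipschitz, and
$T(x,y)\coloneqq u(y)-u(x)-\langle\nabla u(x),y-x\rangle$ satisfies
\begin{equation}\label{eq:taylor}
  |T(x,y)|\le\tfrac C2\|y-x\|^2 .
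\end{equation}
\end{lemma}

\begin{proof}
The functions $\frac C2\|\cdot\|^2\pm u$ are continuous and midpoint convex,
hence convex. So they have subgradients at $x$, say $Cx+a$ and $Cx-b$, which
means that
\[
  \langle a,v\rangle-\tfrac C2\|v\|^2\le u(x+v)-u(x)
  \le\langle b,v\rangle+\tfrac C2\|v\|^2\qquad\text{for all }v .
\]
Taking $v=t(a-b)$ with $t\searrow0$ gives $a=b$. This proves differentiability
and \eqref{eq:taylor}. For $x_\pm=z\pm v$ and $y_\pm=z\pm w$ with
$\|w\|=\|v\|$, we obtain
\begin{align*}
  2\langle\nabla u(x_+)-\nabla u(x_-),w\rangle
  &=T(x_+,y_-)-T(x_+,y_+)+T(x_-,y_+)-T(x_-,y_-)\\
  &\le C\bigl(\|v+w\|^2+\|v-w\|^2\bigr)=4C\|v\|^2 .
\end{align*}
Maximizing over $w$ yields $\|\nabla u(x_+)-\nabla u(x_-)\|\le C\|x_+-x_-\|$.
\end{proof}

By Lemma~\ref{lem:kernel}, this applies to every $p\in\HK$, as a function on
$\R^d$, with $C=L_2\|p\|$, and
\begin{equation}\label{eq:p}
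  \|\nabla p\|_\infty\le L_1\|p\|,\qquad \Lip(\nabla p)\le L_2\|p\| .
\end{equation}
It also applies to $E$ with $C=1/\lambda$: the function $E$ is convex and
continuous, and $E-\frac1{2\lambda}\|\cdot\|^2$ is concave as an infimum of
affine functions. We define $\hat p_\mu\coloneqq\nabla E(m_\mu)\in\HK$. Since
$m_\nu$ minimizes $E$, we have $\hat p_\nu=0$, and so
\begin{equation}\label{eq:phat}
  \|\hat p_\mu-\hat p_\eta\|\le\tfrac1\lambda d_K(\mu,\eta),
  \qquad \|\hat p_\mu\|\le\tfrac1\lambda d_K(\mu,\nu).
\end{equation}
The next lemma identifies $\hat p_\mu$ with the dual solution used in
\cite{GAG,SNRS}. Here, $f^*(s)\coloneqq\sup_t\{st-f(t)\}$, and $E^*$ is defined
likewise.

\begin{lemma}[Dual formulation]\label{lem:dual}
For every $\mu\in\M(\R^d)$, we have
\[
  \Dl(\mu)=\max_{p\in\HK,\ p\le f'_\infty}
  \Bigl\{\int p\dd\mu-\int f^*\circ p\dd\nu-\frac\lambda2\|p\|^2\Bigr\},
\]
and $\hat p_\mu$ is the only maximizer.
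\end{lemma}

\begin{proof}
As $E$ is convex and differentiable,
$E(m_\mu)\ge\langle p,m_\mu\rangle-E^*(p)$ holds with equality exactly for
$p=\hat p_\mu$. Inserting \eqref{eq:E} into the definition of $E^*$ and
maximizing over $h$ first gives
\[
  E^*(p)=\frac\lambda2\|p\|^2+S(p),\qquad
  S(p)\coloneqq\sup_{\sigma\in\M_+(\R^d)}
  \Bigl\{\int p\dd\sigma-D_{f,\nu}(\sigma)\Bigr\}.
\]
It remains to compute $S$. By convexity, $f(1+t)\le tf'_\infty$ for $t>0$. Hence
$D_{f,\nu}(\nu+t\delta_x)\le tf'_\infty$, whether or not $x$ is an atom of
$\nu$. So $S(p)=\infty$ if $p(x)>f'_\infty$ for some $x$.

If $p\le f'_\infty$, then $p\rho-f\circ\rho\le f^*\circ p$ shows
$S(p)\le\int f^*\circ p\dd\nu$. For the converse, choose a dense sequence
$(t_j,f(t_j))_j$ in the finite part of the graph of $f$, with $t_1=1$. Let
$\rho_n(x)$ be the first of $t_1,\dots,t_n$ that maximizes $t_jp(x)-f(t_j)$.
Then $\rho_n$ is a simple Borel function and
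$p\le p\rho_n-f\circ\rho_n\nearrow f^*\circ p$. Taking $\sigma=\rho_n\nu$,
monotone convergence gives $S(p)\ge\int f^*\circ p\dd\nu$.
\end{proof}

\subsection{Existence and Uniqueness of the Flow}\label{sec:flow}
We use the notions of \cite{AGS} in the form chosen in \cite{SNRS}. The
\emph{strong subdifferential} $\partial\F(\mu)$ is the set of all
$\xi\in L^2(\mu;\R^d)$ with
\[
  \F(\eta)-\F(\mu)\ge\int\xi(x)\cdot(y-x)\dd\pi(x,y)+o(C_2(\pi)),
  \qquad \eta\in\PP_2(\R^d),\ \pi\in\Gamma(\mu,\eta).
\]
The \emph{tangent space} $\mathrm T_\mu$ is the closure of
$\{\nabla\psi:\psi\in\C_c^\infty(\R^d)\}$ in $L^2(\mu;\R^d)$. A weakly continuous
curve $\gamma\colon(0,\infty)\to\PP_2(\R^d)$ is a \emph{Wasserstein gradient
flow} of $\F$ if
\begin{equation}\label{eq:CE}
  \partial_t\gamma_t+\Div(v_t\gamma_t)=0
\end{equation}
holds in distributions for a Borel field $v$ such that
$t\mapsto\|v_t\|_{L^2(\gamma_t)}$ is locally square integrable and
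$-v_t\in\partial\F(\gamma_t)\cap\mathrm T_{\gamma_t}$ for a.e.\ $t$. Weak
continuity refers to bounded continuous test functions.

For $\mu,\eta\in\PP_2(\R^d)$ and $\pi\in\Gamma(\mu,\eta)$, integrating the first
estimate of Lemma~\ref{lem:kernel} gives $d_K(\mu,\eta)\le L_1C_2(\pi)$. With
\eqref{eq:p} and \eqref{eq:phat}, it follows that
\begin{equation}\label{eq:field}
  \|\nabla\hat p_\mu\|_\infty\le\frac{RL_1}\lambda,\qquad
  \Lip(\nabla\hat p_\mu)\le M,\qquad
  \|\nabla\hat p_\mu-\nabla\hat p_\eta\|_\infty
  \le\frac{L_1}{\lambda}d_K(\mu,\eta)\le\frac{L_1^2}\lambda C_2(\pi).
\end{equation}
We abbreviate $\Lambda\coloneqq M+L_1^2/\lambda$.

\begin{lemma}\label{lem:sub}
For every $\mu\in\PP_2(\R^d)$, we have
$\partial\Dl(\mu)=\{\nabla\hat p_\mu\}\subset\mathrm T_\mu$.
\end{lemma}

\begin{proof}
Let $\pi\in\Gamma(\mu,\eta)$. Since
$\langle\hat p_\mu,m_\eta-m_\mu\rangle=\int(\hat p_\mu(y)-\hat p_\mu(x))\dd\pi$,
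applying \eqref{eq:taylor} first to $E$ and then to $\hat p_\mu$ gives
\[
  \Bigl|\Dl(\eta)-\Dl(\mu)-\int\nabla\hat p_\mu(x)\cdot(y-x)\dd\pi(x,y)\Bigr|
  \le\frac\Lambda2\,C_2(\pi)^2 .
\]
Thus, $\nabla\hat p_\mu$ is a subgradient. If $\nabla\hat p_\mu+w$ is another
one, the plans $(\id,\id+tw)_\#\mu$ yield $t\|w\|_{L^2(\mu)}^2\le o(t)$ as
$t\searrow0$, so $w=0$.

Finally, let $\chi\in\C_c^\infty(\R^d)$ equal $1$ near the origin. The gradients
of $\chi(\cdot/n)\hat p_\mu\in\C_c^1(\R^d)$ lie in $\mathrm T_\mu$ by
mollification. They are uniformly bounded and converge pointwise to
$\nabla\hat p_\mu$, hence also in $L^2(\mu;\R^d)$.
\end{proof}

The only fact on the continuity equation that we need is the method of
characteristics for the \emph{linear} problem \cite[Prop.~8.1.7]{AGS}. Let $v$
be bounded and continuous on $[0,\infty)\times\R^d$, and Lipschitz in space
uniformly in time. Then every weakly continuous curve $(\gamma_t)_{t\ge0}$ of
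probability measures solving \eqref{eq:CE} satisfies
$\gamma_t=(Y_t)_\#\gamma_0$, where $\partial_tY_t=v_t\circ Y_t$ and $Y_0=\id$.

\begin{corollary}\label{cor:flow}
For every $\mu_0\in\PP_2(\R^d)$, exactly one weakly continuous curve
$\gamma\colon[0,\infty)\to\PP_2(\R^d)$ with $\gamma_0=\mu_0$ solves
\begin{equation}\label{eq:PDE}
  \partial_t\gamma_t=\Div(\gamma_t\nabla\hat p_{\gamma_t})
\end{equation}
in distributions. It is $W_2$-continuous and is the unique Wasserstein gradient
flow of $\Dl$ starting in $\mu_0$.
\end{corollary}

\begin{proof}
By Lemma~\ref{lem:sub} and the first bound in \eqref{eq:field}, the gradient
flows are precisely the solutions of \eqref{eq:PDE}. On
$\X\coloneqq L^2(\mu_0;\R^d)$, define
$V(X)\coloneqq-\nabla\hat p_{X_\#\mu_0}\circ X$. Using \eqref{eq:field} with
$\pi=(X,Y)_\#\mu_0$, we get $\|V(X)-V(Y)\|_\X\le\Lambda\|X-Y\|_\X$. By the
Picard--Lindel\"of theorem,
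\begin{equation}\label{eq:ODE}
  X_t=\id+\int_0^tV(X_s)\dd s
\end{equation}
has a unique continuous solution $X\colon[0,\infty)\to\X$, and this solution is
$\C^1$. The curve $\gamma_t\coloneqq(X_t)_\#\mu_0$ is $W_2$-continuous. For
$\varphi\in\C_c^\infty((0,\infty)\times\R^d)$, the chain rule gives
\[
  0=\int_0^\infty\frac{\dd}{\dd t}\int\varphi(t,X_t)\dd\mu_0\dd t
  =\int_0^\infty\!\!\int
  \bigl(\partial_t\varphi-\nabla\varphi\cdot\nabla\hat p_{\gamma_t}\bigr)
  \dd\gamma_t\dd t ,
\]
which is \eqref{eq:PDE}.

Now let $\tilde\gamma$ be any solution. Since $K$ is bounded and continuous and
$d_K(\mu,\eta)^2=\int K\dd(\mu-\eta)^{\otimes2}$, the curve $\tilde\gamma$ is
$d_K$-continuous. By \eqref{eq:field}, the method of characteristics applies to
$v_t=-\nabla\hat p_{\tilde\gamma_t}$ and gives $\tilde\gamma_t=(Y_t)_\#\mu_0$.
Hence $v_t\circ Y_t=V(Y_t)$. As $v$ is bounded, $t\mapsto Y_t$ is a continuous
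curve in $\X$, and it solves \eqref{eq:ODE}. Therefore, $Y=X$ and
$\tilde\gamma=\gamma$.
\end{proof}

If $\mu_0=\frac1N\sum_{i=1}^N\delta_{x_i}$, the proof shows that the flow stays
empirical, with particles $x_i(t)=X_t(x_i)$ moving by
$\dot x_i(t)=-\nabla\hat p_{\gamma_t}(x_i(t))$.

%--------------------------------------------------------------------------
\section{Conclusions and Limitations}\label{sec:concl}
%--------------------------------------------------------------------------
The semiconvexity of $\Dl$ follows from its ordinary convexity, a Lipschitz
bound, and one second difference of the feature map. Apart from the explicit
dual formula in Lemma~\ref{lem:dual}, the proofs above use only the properties
\eqref{eq:three} of the divergence. For a probability target, they therefore
also cover the tight formulation, in which $\sigma$ in \eqref{eq:E} ranges over
probability measures, for every recession constant.

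We do not claim that $M$ is optimal. It still grows like $1/\lambda$, so it does
not answer the question in \cite{SNRS} about a bound that is uniform as
$\lambda\searrow0$. Non-smooth kernels and the long-time behavior of the flow
are not addressed either.

\begin{thebibliography}{99}
\bibitem{AFP} L.~Ambrosio, N.~Fusco, and D.~Pallara.
\emph{Functions of Bounded Variation and Free Discontinuity Problems}.
Oxford University Press, 2000.

\bibitem{AGS} L.~Ambrosio, N.~Gigli, and G.~Savar\'e.
\emph{Gradient Flows in Metric Spaces and in the Space of Probability Measures}.
Birkh\"auser, 2nd edition, 2008.

\bibitem{AKSG} M.~Arbel, A.~Korba, A.~Salim, and A.~Gretton.
Maximum mean discrepancy gradient flow. In \emph{NeurIPS}, 2019.

\bibitem{Chen} Z.~Chen, A.~Mustafi, P.~Glaser, A.~Korba, A.~Gretton, and
B.~K. Sriperumbudur. (De)-regularized maximum mean discrepancy gradient flow.
\emph{J. Mach. Learn. Res.}, 26, 2025.

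\bibitem{CB} L.~Chizat and F.~Bach.
On the global convergence of gradient descent for over-parameterized models
using optimal transport. In \emph{NeurIPS}, 2018.

\bibitem{CMF} C.~Chu, K.~Minami, and K.~Fukumizu.
Smoothness and stability in GANs. In \emph{ICLR}, 2020.

\bibitem{DL} R.~A. DeVore and G.~G. Lorentz.
\emph{Constructive Approximation}. Springer, 1993.

\bibitem{Dob} R.~L. Dobrushin. Vlasov equations.
\emph{Funct. Anal. Appl.}, 13:115--123, 1979.

\bibitem{GAG} P.~Glaser, M.~Arbel, and A.~Gretton.
KALE flow: A relaxed KL gradient flow for probabilities with disjoint support.
In \emph{NeurIPS}, 2021.

\bibitem{HP} J.-B. Hiriart-Urruty and Ph.~Plazanet.
Moreau's decomposition theorem revisited.
\emph{Ann. Inst. H. Poincar\'e Anal. Non Lin\'eaire}, 6 (suppl.):325--338, 1989.

\bibitem{LL} J.-M. Lasry and P.-L. Lions.
A remark on regularization in Hilbert spaces.
\emph{Israel J. Math.}, 55:257--266, 1986.

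\bibitem{SNRS} V.~Stein, S.~Neumayer, N.~Rux, and G.~Steidl.
Wasserstein gradient flows for Moreau envelopes of $f$-divergences in
reproducing kernel Hilbert spaces. arXiv:2402.04613, 2024. Statement numbers
refer to the revised version that includes the tight formulation.
\end{thebibliography}

\appendix
%--------------------------------------------------------------------------
\section{Lower Semicontinuity of the Embedded Divergence}\label{app:lsc}
%--------------------------------------------------------------------------
This appendix is not used above. Assume in addition that $m$ is injective, that
$K_x\in\C_0(\R^d)$ for all $x$, and that $f'_\infty>0$; all three hold in the
setting of \cite{SNRS}. Put $G(m_\sigma)\coloneqq D_{f,\nu}(\sigma)$ for
$\sigma\in\M_+(\R^d)$, and $G\coloneqq\infty$ elsewhere on $\HK$. Then $G$ is
proper and convex, and \eqref{eq:E} says that $E$ is its Moreau envelope.

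The following proof is the compactness argument of \cite[Lem.~7]{SNRS}, with its
case distinction replaced by one inequality. We use the classical fact
\cite[Thm.~2.34]{AFP} that $D_{f,\nu}$ is sequentially lower semicontinuous
under weak* convergence in $\M(\R^d)=\C_0(\R^d)^*$.

\begin{proposition}
The function $G$ is lower semicontinuous.
\end{proposition}

\begin{proof}
Let $D_{f,\nu}(\sigma_n)\le c<\infty$ and $m_{\sigma_n}\to h$. Fix
$0<s<f'_\infty$. Then $f^*(s)<\infty$, and $st\le f(t)+f^*(s)$ gives
$s\,\sigma_n(\R^d)\le c+f^*(s)\,\nu(\R^d)$. Hence a subsequence converges weak*
to some $\sigma\in\M_+(\R^d)$, and $D_{f,\nu}(\sigma)\le c$. Along this
subsequence, $h(x)=\lim_n\int K_x\dd\sigma_n=m_\sigma(x)$ for every $x$. Thus
$G(h)\le c$, so the sublevel sets of $G$ are closed.
\end{proof}

\end{document}
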